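\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\title{A short convergence proof for curve pattern search\\
over smooth convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jia, Lapucci and Mansueto proved that a pattern search along feasible curves,
whose initial velocities are the projected coordinate directions, has a
stationary accumulation point when the feasible set is compact, convex and
smooth. We give a short, self-contained proof. A comparison of the signs of two
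vectors replaces their construction of positive combinations in the tangent
cone, and one counting argument replaces their analysis of the stepsize
sequences. The conclusion is also stronger: every accumulation point is
stationary.
\end{abstract}

\noindent\textbf{AMS classification:} 90C56, 90C30, 90C26

\section{Introduction}

We are concerned with the problem
\begin{equation}\label{eq:P}
  \min\ f(x)\quad\text{s.t. } x\in C,
\end{equation}
where $C\subset\R^n$ is a compact convex body with smooth boundary and $f$ is
continuously differentiable. An algorithm may use only the values of $f$, and
only at points of $C$.

Direct search methods, surveyed in \cite{DRRZ}, often deal with constraints by
fitting the poll directions to the feasible set near the current point. This is
done in \cite{LT} for linear constraints, and in \cite{LST}, with searches along
projected rays, for nonlinear ones. Recent constructions with complexity bounds
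are given in \cite{RR} for polyhedra and, with exact line searches, in \cite{GH}
for convex sets. Other methods, such as \cite{CKR,GSL}, combine projections with
asymptotically dense sets of directions.

Jia, Lapucci and Mansueto \cite{JLM} showed that on a smooth set neither device
is needed. Their method polls along $2n$ feasible curves associated with the
coordinate directions, for instance the projections of the coordinate rays onto
$C$, and accepts a step by a quadratic decrease test in the tradition of
\cite{DGG}. Their main result \cite[Prop.~4.4]{JLM} states that at least one
accumulation point of the iterates is stationary. Its proof, the only one we
know of, has three parts. Every tangent vector is written explicitly as a
positive combination of projected coordinate directions \cite[Prop.~3.5]{JLM}.
The stepsizes are studied along the successful and the unsuccessful iterations,
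to obtain a subsequence of unsuccessful iterations with vanishing stepsizes and
to describe the failures that precede them \cite[Prop.~4.2, Lemma~4.3]{JLM}.
Finally, two successive limits are taken.

Our contribution is to replace the first two parts. For the first, we work with
the gradient $c$ instead of with tangent vectors. Once the axes are oriented
according to the outer normal, the absence of a descent curve says that
$c\le0$ and that the tangential part $w$ of $c$ satisfies $w\ge0$. Then
$\|w\|^2=w^Tc\le0$, and stationarity follows. For the second, we view the
method as a succession of backtracking searches, only finitely many of which can
accept a step above a given length. No special subsequence is selected, and so
the argument applies to \emph{every} accumulation point. From \cite{JLM} we keep
two ideas: the restarting stepsize is eventually constant, and the limit in the
iterations is taken before the limit in the stepsize. None of the results of
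that paper is invoked.

Section~\ref{sec:set} proves the stationarity test, Section~\ref{sec:curves}
recalls the search curves, and Section~\ref{sec:alg} states the algorithm and
proves convergence. The whole proof consists of Lemma~\ref{lem:sign} and
Proposition~\ref{prop:main}. Section~\ref{sec:concl} concludes.
Appendix~\ref{app} shows that two conventions used in \cite{JLM}, which we state
explicitly, cannot be dropped.

\section{Characterization of stationary points}\label{sec:set}

We write $P_S$ for the Euclidean projection onto a closed convex set $S$, and
\[
  B=\{b_1,\dots,b_{2n}\}=\{\pm e_1,\dots,\pm e_n\}
\]
for the coordinate directions. Inequalities between vectors are componentwise.
The tangent cone $T_C(x)$ of a convex set $C$ at $x\in C$ is the closure of the
cone $\bigcup_{t>0}(C-x)/t$ of feasible directions. The point $x$ is
\emph{stationary} for \eqref{eq:P} if $\nabla f(x)^Td\ge0$ for all
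$d\in T_C(x)$. Our hypotheses on the feasible set are the following:
\begin{itemize}
  \item[(c1)] $C$ is convex and compact;
  \item[(c2)] for each $x\in C$ there is a vector $\nu$, of norm $0$ or $1$,
  such that $T_C(x)=\{d\mid \nu^Td\le0\}$.
\end{itemize}

These cover the setting of \cite[Sec.~2]{JLM}, where $C=\{x\mid g(x)\le0\}$ for
a continuously differentiable $g$ that is negative somewhere, and
$\nabla g\ne0$ on $\partial C$. At an interior point we take $\nu=0$. At a
boundary point we take $\nu=\nabla g(x)/\|\nabla g(x)\|$, since feasible
directions satisfy $\nabla g(x)^Td\le0$ and all directions with
$\nabla g(x)^Td<0$ are feasible. In \cite{JLM} the condition $\nabla g\neq0$ is
inferred from the existence of a point where $g<0$. This is valid for convex
$g$. For other $g$, smoothness of the boundary must be read as a hypothesis,
because the result is false without it (Example~\ref{ex:corner}).

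The next lemma, applied with $c=\nabla f(x)$, reduces stationarity to $2n$
inequalities.

\begin{lemma}\label{lem:sign}
Let $T=\{d\in\R^n\mid\nu^Td\le0\}$ with $\|\nu\|\in\{0,1\}$, and let
$c\in\R^n$. If $c^TP_T(b)\ge0$ for all $b\in B$, then $c^Td\ge0$ for all
$d\in T$.
\end{lemma}

\begin{proof}
Reversing a coordinate axis preserves $B$ and inner products, so we may assume
$\nu\ge0$. Then $P_T(-e_i)=-e_i$ and $P_T(e_i)=e_i-\nu_i\nu$, and the hypothesis
reads
\[
  c\le0\qquad\text{and}\qquad w:=c-(c^T\nu)\nu\ge0 .
\]
Since $w^T\nu=0$, we have $\|w\|^2=w^Tc\le0$, so $w=0$. Hence, for $d\in T$,
$c^Td=(c^T\nu)(\nu^Td)$ is a product of two nonpositive numbers.
\end{proof}

\begin{remark}
By Farkas' lemma, Lemma~\ref{lem:sign} is equivalent to the statement that the
vectors $P_T(b)$, $b\in B$, positively span $T$. It therefore also reproves
\cite[Prop.~3.5]{JLM}. We do not need that form.
\end{remark}

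\section{Polling along curves}\label{sec:curves}

Trial points are taken on curves of the following kind, introduced in
\cite{JLM}.

\begin{definition}
A \emph{feasible search path} at $x\in C$ is a continuous map
$\gamma:[0,\infty)\to C$ with $\gamma(0)=x$ that has a right derivative
$\gamma'(0)$.
\end{definition}

The main example is the projection arc, whose derivative is given by a classical
formula of Zarantonello \cite{Z}. We include its standard proof. It plays no
role in the convergence proof, and serves only to show in Remark~\ref{rem:arcs}
that projection arcs are an admissible choice.

\begin{lemma}\label{lem:arc}
Let $C$ be closed and convex, $x\in C$ and $b\in\R^n$. Then
$\gamma(t)=P_C(x+tb)$ is a feasible search path at $x$, and
$\gamma'(0)=P_{T_C(x)}(b)$.
\end{lemma}

\begin{proof}
As $P_C$ is continuous, only the derivative needs checking. Let
$p=P_{T_C(x)}(b)$. The quotient $p_t=(\gamma(t)-x)/t$ is the point of $(C-x)/t$
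nearest to $b$. These sets increase as $t\downarrow0$ and their union is dense
in $T_C(x)$, so $\|b-p_t\|\to\|b-p\|$. Since $p_t\in T_C(x)$, we have
$(b-p)^T(p_t-p)\le0$, and thus $\|p_t-p\|^2\le\|b-p_t\|^2-\|b-p\|^2\to0$.
\end{proof}

\section{The algorithm and its convergence}\label{sec:alg}

\subsection{The method}

The following is \cite[Alg.~1]{JLM}, run without a stopping test.

\begin{algo}\label{alg}
Fix $\delta\in(0,1)$, $\sigma>0$, $\tau>1$, $\bar\alpha>0$ and $x^0\in C$, and
set $\tilde\alpha_0=1$. Iteration $k=0,1,\dots$ uses feasible search paths
$\gamma_{ik}$ at $x^k$ with $\gamma_{ik}'(0)=P_{T_C(x^k)}(b_i)$, for
$i=1,\dots,2n$, and has one of two outcomes.
\begin{itemize}
  \item \emph{Success.} If
  $f(\gamma_{ik}(\tilde\alpha_k))\le f(x^k)-\sigma\tilde\alpha_k^2$ for some
  $i$, the stepsize $\tilde\alpha_k$ is accepted. With the first such $i$, set
  $x^{k+1}=\gamma_{ik}(\tilde\alpha_k)$ and
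  $\tilde\alpha_{k+1}=\max\{\bar\alpha,\tau\tilde\alpha_k\}$.
  \item \emph{Failure.} Otherwise $\tilde\alpha_k$ is rejected. Keep the point
  and its paths, and set $\tilde\alpha_{k+1}=\delta\tilde\alpha_k$.
\end{itemize}
\end{algo}

The convention that the paths are kept after a failure is the one used in the
proof of \cite[Lemma~4.3]{JLM}, and the result is false without it
(Example~\ref{ex:paths}). As in \cite[Assumption~1]{JLM}, the paths must
converge pointwise whenever their base points converge.

\begin{assumption}\label{ass}
If $x^k\to\bar x$ along an infinite set of indices $K$, then for each $i$ there
is a map $\bar\gamma_i:[0,\infty)\to C$ with
$\bar\gamma_i'(0)=P_{T_C(\bar x)}(b_i)$ such that
$\gamma_{ik}(t)\to\bar\gamma_i(t)$ along $K$ for every $t\ge0$.
\end{assumption}

\subsection{The main result}

\begin{proposition}\label{prop:main}
Let $C$ satisfy {\rm(c1)--(c2)}, and let $\{x^k\}$ be generated by
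Algorithm~\ref{alg} with paths satisfying Assumption~\ref{ass}. Then $\{x^k\}$
has accumulation points, and all of them are stationary for \eqref{eq:P}.
\end{proposition}

\begin{proof}
Cut the sequence of iterations after each success, and call the pieces
\emph{rounds}. Within a round the point and the paths are fixed, and stepsizes
$s,s\delta,s\delta^2,\dots$ are tried until one is accepted; there may be a last
round that never ends. For every $t>0$,
\begin{equation}\label{eq:count}
  \text{only finitely many rounds accept a stepsize}\ \ge t,
\end{equation}
because each of them lowers $f$ by at least $\sigma t^2$, while $f(x^k)$ is
nonincreasing and bounded below. By \eqref{eq:count} with $t=\bar\alpha/\tau$,
all but finitely many rounds start from the stepsize $\bar\alpha$. Let $a$ be
the starting stepsize of the last round if there is one, and $a=\bar\alpha$
otherwise.

Fix $t=a\delta^q$ with $q\in\mathbb N$. For all large $k$, the round containing
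iteration $k$ starts from $a$ and, by \eqref{eq:count}, accepts no stepsize
$\ge t$. At some iteration it therefore tries $t$ and rejects it, which means
that
\begin{equation}\label{eq:reject}
  f(\gamma_{ik}(t))-f(x^k)>-\sigma t^2,\qquad i=1,\dots,2n .
\end{equation}

Let $\bar x$ be any accumulation point; one exists because $C$ is compact. Along
a subsequence converging to $\bar x$, Assumption~\ref{ass} provides maps
$\bar\gamma_i$ with $\bar\gamma_i(0)=\bar x$, and \eqref{eq:reject} gives in the
limit
\[
  \frac{f(\bar\gamma_i(t))-f(\bar\gamma_i(0))}{t}\ge-\sigma t
  \qquad\text{for all } t=a\delta^q .
\]
Letting $q\to\infty$, we obtain from the chain rule that
$\nabla f(\bar x)^TP_{T_C(\bar x)}(b_i)\ge0$ for all $i$. By
Lemma~\ref{lem:sign}, $\bar x$ is stationary.
\end{proof}

\begin{remark}\label{rem:arcs}
The arcs $\gamma_{ik}(t)=P_C(x^k+tb_i)$ do not change after a failure, and they
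converge pointwise to $P_C(\bar x+tb_i)$ whenever $x^k\to\bar x$. By
Lemma~\ref{lem:arc}, both the arcs and their limits have the required
derivatives. Hence every accumulation point of the projected coordinate search is
stationary.
\end{remark}

\begin{remark}
The first arXiv version of \cite{JLM} sets $\tilde\alpha_{k+1}=1$ after a
success. The same proof covers that rule, with $a=1$.
\end{remark}

\section{Conclusions}\label{sec:concl}

The convergence of curve pattern search follows from two elementary facts: a
sign comparison certifies stationarity on a halfspace, and a function bounded
below allows only finitely many long successful steps. The proof applies to all
the search paths admitted in \cite{JLM} and to all accumulation points. It uses
(c2) only at the accumulation point under consideration. Thus, on an arbitrary
compact convex body, an accumulation point can be nonstationary only if it is a
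nonsmooth point of the boundary.

\appendix

\section{The two conventions are necessary}\label{app}

The analysis in \cite{JLM} uses both (c2) and the rule that paths are kept after
a failure. If either is omitted, there may be no stationary accumulation point
at all.

\begin{example}[A corner]\label{ex:corner}
In $\R^4$, take the orthonormal coordinates $y=Hx$, where
\[
  H=\frac12\begin{pmatrix}1&1&1&1\\1&-1&1&-1\\1&1&-1&-1\\1&-1&-1&1\end{pmatrix}.
\]
Let $C$ be the cube $\{x\mid y\in[0,1]^4\}$ and let $f=-y_1+y_2+y_3+y_4$. Denote
by $\ell_1,\dots,\ell_8$ the functions $y_j$ and $1-y_j$. Then
\[
  g=\sum_{m=1}^8\max\{-\ell_m,0\}^2-\prod_{m=1}^8\max\{\ell_m,0\}^2
\]
is continuously differentiable, negative in the interior of $C$, zero on
$\partial C$ and positive outside $C$. Run Algorithm~\ref{alg} from $x^0=0$ with
projection arcs. For $b\in B$ and $0<t\le1$, an even number of the
$y$-coordinates of $P_C(tb)$ equal $t/2$ and the others vanish, so
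$f(P_C(tb))\ge0=f(0)$. Every iteration fails and $x^k=0$ for all $k$. Yet $0$ is
not stationary, since $f$ has slope $-1$ along the $y_1$-edge of the cube.
\end{example}

\begin{example}[Paths that change after a failure]\label{ex:paths}
Let $C=[-1,1]$, $f(x)=x$ and $x^0=0$, and at iteration $k$ use
\[
  \gamma_{ik}(t)=P_C\bigl(t\,b_i\min\{1,|1-t/\delta^k|\}\bigr).
\]
These are feasible search paths at $0$ with $\gamma_{ik}'(0)=b_i$. Since
$\gamma_{ik}(\delta^k)=0$, every iteration fails and the method stays at the
nonstationary point $0$. Assumption~\ref{ass} nevertheless holds, because
$\gamma_{ik}(t)=P_C(tb_i)$ as soon as $2\delta^k\le t$.
\end{example}

\end{document}
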